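# Phase Transitions of Learning in the Presence of Outliers: General Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dietrich and Opper found, by a replica calculation for Gaussian clusters, that outliers can make a learning curve discontinuous. They asked whether information theory can establish such transitions in general mixture models. We answer this for Bayesian learning from examples that consist of many independent observations. The prior, the sample space and the family of distributions are arbitrary, subject to two conditions on the problem without outliers. We prove that the free energy with outliers is an explicit, model independent transform of the free energy without them. Consequently, enough outliers cause a first order transition if and only if the clean information gain somewhere grows faster than half the logarithm of the sample size. For examples of large fixed length we also prove that a transition exists, assuming only bounded likelihood ratios and a nonconstant limiting clean learning curve.

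## 1. Introduction

A learner who receives informative examples mixed with outliers must know the rule to select the examples, and must select the examples to learn the rule. Dietrich and Opper [1] showed with the replica method that this feedback can produce a first order phase transition for Gaussian clusters. They had not expected one, since their parameters are continuous and their learner uses the correct model. Their paper closes by proposing that information theoretic methods [2] be used to establish transitions in more general mixture models.

Rigorous replica formulas have since been obtained for many models, including Bayesian learning of Gaussian clusters. They rest on special structure, such as additive Gaussian noise or a prior with independent coordinates. For a general family of distributions no formula is available even without outliers.

We therefore take the clean problem as given and compute what the outliers do to it. The answer does not depend on the model. A sample of $n$ examples with outliers acts like $k$ clean examples bought at a universal price, with $k$ chosen optimally. This yields the full learning curve and a necessary and sufficient condition for a jump.

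Section 2 defines the problem. Section 3 states the formula for the free energy, and Section 4 the theorems on phase transitions. Section 5 treats Gaussian clusters and teacher networks and compares the results with earlier work. The proofs are in the appendices.

## 2. The Learning Problem

A rule $\theta$ is drawn from a prior $\pi$. It defines a probability density $\ell_\theta$ with respect to a known background law $p_0$. The spaces are standard Borel and $\ell_\theta(y)$ is jointly measurable.

An *example* consists of $m$ independent *items*. In an informative example they have density $\ell_\theta$, and in an outlier they have law $p_0$. One may think of the labels supplied by one annotator, who either knows the rule or guesses. The model of [1] is also of this form (Section 5.1). Put $P_0=p_0^{\otimes m}$ and $L_\theta=\ell_\theta^{\otimes m}$. Integrals written without a measure are taken against $P_0$.

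Each example is informative with a known probability $\rho\in(0,1)$, which is $1/(e^\eta+1)$ in the notation of [1]. Given $\theta$, the contaminated examples $X_1,X_2,\dots$ are thus independent with density
$$M_\theta=1-\rho+\rho L_\theta .$$
Let $Y_1,Y_2,\dots$ be further independent *clean* examples, with density $L_\theta$. The partition function for $n$ contaminated and $j$ clean examples is
$$Z_{n,j}=\int\pi(d\theta)\prod_{\mu\le n}M_\theta(X_\mu)\prod_{i\le j}L_\theta(Y_i).$$
We call $\ln Z_{n,j}$ the free energy, omitting the usual minus sign.

Let $\mathcal F_{n,j}$ be generated by these examples, and let $\ell_{n,j}$, $L_{n,j}$, $M_{n,j}$ be the posterior means of $\ell_\theta$, $L_\theta$, $M_\theta$. With $\varphi(z)=z\ln z-z+1$, define
$$\Gamma_{n,j}=\int\varphi(L_{n,j}),\qquad \Psi_{n,j}=\int\varphi(M_{n,j}).$$
The *information gain* $\Gamma_{n,j}$ is our measure of performance. It is the expected logarithmic loss that the Bayes predictor saves, relative to the background, on a new informative example. We have
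$$\mathbb E[\ln Z_{n,j+1}-\ln Z_{n,j}\mid\mathcal F_{n,j}]=\Gamma_{n,j},\qquad \mathbb E[\ln Z_{n+1,j}-\ln Z_{n,j}\mid\mathcal F_{n,j}]=\Psi_{n,j}.\tag{1}$$

We consider a sequence of such problems indexed by $N\to\infty$, with $O(N)$ examples. Everything except $\rho$ may depend on $N$, and $N$ need not be a dimension. Our two conditions concern only the clean problem.

**(A)** For each $c>0$, the variables $\Gamma_{0,\lfloor cN\rfloor}$ are uniformly integrable.

**(B)** For all $c,\delta>0$,
$$m\,\mathbb E\int\big(\varphi(\ell_{0,\lfloor cN\rfloor})-\delta\big)_+\,dp_0\to0 .$$

Condition (A) fixes the scale $N$. Condition (B) is a Lindeberg condition: the learner's evidence about an example is spread over many items. In nontrivial cases it requires $m\to\infty$. It restricts the Bayes predictor only, and the true density $\ell_\theta$ may be far from one.

To discuss limiting learning curves we use a stronger form of (A).

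**(A′)** There is a deterministic, finite, nondecreasing, right continuous function $g$ such that $\Gamma_{0,\lfloor cN\rfloor}\to g(c)$ in $L^1$ for almost every $c>0$.

We call $g$ the *clean learning curve*. Condition (A′) implies (A), because $\Gamma_{0,j}$ is a submartingale in $j$.

## 3. Analysis by Information Theory

The outliers enter through one scalar problem. Let $V\in\{0,1\}$ have mean $\rho$, and observe $\sqrt{2x}\,V+\zeta$, where $\zeta$ is an independent standard Gaussian. Let $\omega$ be the posterior probability that $V=1$. This is the weight which a soft selection would give the observation. Define
$$\Lambda_x=e^{\sqrt{2x}\,\zeta-x},\qquad \psi(x)=\mathbb E\,\varphi(1-\rho+\rho\Lambda_x),\qquad x\ge0 .$$
The mutual information between $V$ and the observation is $i(x)=\rho x-\psi(x)\le\ln2$.

For a Gaussian channel with bounded input and signal to noise ratio $s$, the mutual information has derivative $\frac12\mathbb E\,\mathrm{Var}$ in $s$, and $\mathbb E\,\mathrm{Var}$ has derivative $-\mathbb E\,\mathrm{Var}^2$, where $\mathrm{Var}$ is the posterior variance [4]. Hence
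$$\psi'(x)=\mathbb E\,\omega^2\in[\rho^2,\rho),\qquad \psi''(x)=2\,\mathbb E\,\omega^2(1-\omega)^2>0.\tag{2}$$
The *price of selection* is
$$\psi^*(v)=\sup_{x\ge0}\{vx-\psi(x)\},\qquad 0\le v\le\rho .$$
It is continuous and nondecreasing. It vanishes for $v\le\rho^2$ and equals the entropy of $V$ at $v=\rho$.

**Theorem 1.** *Assume (A) and (B). For every $R$, uniformly over $n\ge1$ and $j\ge0$ with $n+j\le RN$,*
$$\mathbb E\,\Big|\ln Z_{n,j}-\max_{0\le k\le\rho n}\big\{\ln Z_{0,j+k}-n\,\psi^*(k/n)\big\}\Big|=o(N).\tag{3}$$

The two partition functions in (3) belong to the same rule $\theta$. Neither free energy is assumed to converge or to be self-averaging.

The proof, in Appendix A, has three ingredients. First, for almost all $(n,j)$, the Bayes likelihood ratio of a new example is approximately lognormal. Its law is then fixed by the single number $\Gamma_{n,j}$, so that $\Psi_{n,j}\approx\psi(\Gamma_{n,j})$. Second, $\Gamma_{n,j}$ becomes almost deterministic after a bounded amount of information about $\theta$ is revealed. By (1), the mean free energy then nearly satisfies
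$$F(n+1,j)-F(n,j)=\psi\big(F(n,j+1)-F(n,j)\big).$$
Third, this discrete Hamilton–Jacobi equation is stable among functions convex in $j$. Its initial condition is the clean problem.

## 4. The Phase Transition

### 4.1 The learning curve

Under (A′), put
$$d(c)=\int_0^cg(t)\,dt,\qquad d^*(x)=\sup_{c\ge0}\{cx-d(c)\},$$
and
$$f(\alpha)=\max_{x\ge0}\{\alpha\psi(x)-d^*(x)\}.\tag{4}$$
A *first order transition* is a point $\alpha>0$ at which $f$ is not differentiable.

**Theorem 2.** *Assume (A′) and (B), and let $n/N\to\alpha>0$.*

*(a) $N^{-1}\ln Z_{n,0}\to f(\alpha)$ in $L^1$. The function $f$ is differentiable at $\alpha$ exactly when (4) has a unique maximizer $g_*(\alpha)$. In that case $\Gamma_{n,0}\to g_*(\alpha)$ in $L^1$, and the least probability of error in deciding whether a given example is an outlier tends to $\mathbb E\min(1-\rho,\rho\Lambda_{g_*(\alpha)})$.*

*(b) There is no first order transition if and only if $c\mapsto c/\psi'(g(c))$ is strictly increasing on $(0,\infty)$. The learning curve is then given by*
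$$\alpha=\frac{c}{\psi'(g(c))},\qquad g_*(\alpha)=g(c).\tag{5}$$

*(c) There is $\rho_c\in[0,1]$, depending only on $g$, such that a first order transition occurs for every $\rho<\rho_c$ and for no $\rho>\rho_c$. Moreover, $\rho_c>0$ if and only if*
$$g(c_2)-g(c_1)>\tfrac12\ln(c_2/c_1)\quad\text{for some }0<c_1<c_2.\tag{6}$$

At a transition, both the information gain and the error in recognizing outliers jump. Equations (2) and (5) say that a contaminated example is worth $\mathbb E\,\omega^2$ clean ones. For continuously differentiable $g$, criterion (6) reads $\sup_c c\,g'(c)>\frac12$.

### 4.2 Examples of fixed length

The next theorem shows that a true singularity also occurs at fixed $m$, without condition (B).

Suppose that $|\ln\ell_\theta|\le\lambda$, with $\lambda$ independent of $N$. Let $W_T$ be the partition function of $T$ clean *items*, and assume that
$$N^{-1}\ln W_{\lfloor\tau N\rfloor}\to d_1(\tau)\quad\text{in probability for every }\tau\ge0,$$
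with $d_1$ deterministic. Then $d_1$ is convex, and its derivative is the clean learning curve per item. Suppose that this curve is not constant, and choose $r$ with $d_1'(0+)<r<d_1'(\infty)$. Let $\tau_*$ be the unique positive solution of the equal area rule
$$\int_0^{\tau_*}\big(d_1'(\tau)-r\big)\,d\tau=0 .$$

For fixed $m$, take $\rho=e^{-rm}$ and set
$$f_N(\tau)=N^{-1}\ln Z_{\lfloor\tau N/(\rho m)\rfloor,0},\qquad 0\le\tau\le2\tau_* .$$
The sample then contains about $\tau N$ informative items. After linear interpolation the $f_N$ are uniformly Lipschitz, so they have subsequential limits in law.

**Theorem 3.** *For every $\varepsilon\in(0,\tau_*/3)$ there is $m_0=m_0(d_1,r,\lambda,\varepsilon)$ with the following property. For each fixed $m\ge m_0$, every subsequential limit $f$ of $f_N$ is almost surely convex, satisfies*
$$|f(\tau)-(d_1(\tau)-r\tau)_+|\le\varepsilon\quad\text{on }[0,2\tau_*],$$
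*and fails to be differentiable at some point within $2\varepsilon$ of $\tau_*$.*

Theorems 2 and 3 are proved in Appendices B and C.

## 5. Results and Discussion

### 5.1 Gaussian clusters

In the model of [1], the vector $\sqrt\gamma\,S^\mu\boldsymbol\xi^\mu$ has law $\mathcal N(V^\mu\theta,I_N)$, where $\theta=\sqrt{\gamma/N}\,\boldsymbol B$. For any $m$, such a vector is a sufficient statistic for $m$ items with law $\mathcal N(V^\mu\theta/\sqrt m,I_N)$. We may therefore choose $m$ freely.

By Jensen's inequality, the expression in (B) is at most $m\,\mathbb E\int(\varphi(\ell_\theta)-\delta)_+dp_0$. For fixed $\theta$ this is $O(1/m)$, and it is always at most $|\theta|^2/2$. So (B) holds for every prior with finite second moment, if $m$ grows fast enough with $N$.

Draw $\boldsymbol B$ from the standard Gaussian prior of [1]. After $cN$ clean examples the predictive law is $\mathcal N(\hat\theta,(1+v)I_N)$, where $v=O(1/N)$ and $|\hat\theta|^2\to\gamma^2c/(1+\gamma c)$ in $L^1$. Thus
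$$g(c)=\frac\gamma2\,\frac{\gamma c}{1+\gamma c},\qquad \sup_c c\,g'(c)=\frac\gamma8 .$$
Bayesian learning in this model therefore has a first order transition for some outlier fraction **if and only if $\gamma>4$**. The simulations in [1] use $\gamma=10$.

### 5.2 Teacher networks

Let an item be an input $\xi\in\mathbb R^D$ with a label $S=\pm1$. The rule is a function $\theta$ with values in $[-1,1]$. An informative label has conditional mean $\theta(\xi)$, while an outlier's labels are fair coins. Thus $\ell_\theta=1+S\theta(\xi)$.

**Proposition 4.**

*(a) Let the inputs be standard Gaussian, in any dimension. Let $\pi$ be any prior on $\lambda$-Lipschitz functions, with $\lambda$ fixed, and let $m\to\infty$. Then (A) implies (B).*

*(b) Let the inputs be uniform on the sphere of radius $\sqrt D$, and let $\pi$ be invariant under orthogonal maps of the input. Suppose that $\mathbb E_\xi\theta(\xi)=0$ almost surely, and that $w=\mathbb E_\xi[\xi\,\theta(\xi)]$ satisfies $|w|^2\to a>0$ in probability. If $1\ll m\ll\sqrt D$ and $N=\lfloor D/m^2\rfloor$, then (A′) and (B) hold, with $g(c)=a^2c/2$.*

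The proof is in Appendix D. Part (a) applies to Lipschitz networks with arbitrary architecture and weight distribution. Part (b) needs no smoothness. It covers odd networks of any depth and width with independent Gaussian first layer weights, provided the norm of their linear part has a positive limit.

The condition in Theorem 2(b) is unchanged by rescaling $c$. All teachers in Proposition 4(b) therefore have the *same* critical fraction $\rho_c$. It is the supremum of the $\rho$ for which $x/\psi'(x)$ is not strictly increasing. This constant also occurs in the detection of one hidden community, where numerical work gives about $0.04$ [6, 7]. So these teachers show a jump once about $96\%$ of the annotators guess.

### 5.3 Learning by rote

Condition (B) cannot be dropped from Theorem 2. Take $m=1$ and let $p_0$ be uniform on pairs $(i,z)\in\{1,\dots,N\}\times\{1,\dots,8\}$. Let $\theta$ be a uniformly random table, and put $\ell_\theta(i,z)=8\cdot\mathbf 1\{z=\theta_i\}$. Then $g(c)=(1-e^{-c})\ln8$, which satisfies (6).

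However, the partition function factorizes over $i$. The limiting mean free energy is $e^{-\alpha}\sum_ka_k\alpha^k/k!$, where $a_k\in[0,k\ln8]$ is the mean free energy of one table entry observed $k$ times. This is an entire function of $\alpha$ for every $\rho$.

### 5.4 Relation to earlier work

Opper and Haussler [2] and Herschkowitz and Opper [3] obtained information theoretic bounds on learning curves and on the onset of learning. Bounds of this kind do not by themselves give a discontinuity.

For Gaussian clusters with a product prior, (4) is the rank one replica formula derived in [6] and proved by Miolane [5]. Channel universality [6, 8] extends such formulas to matrices whose entries depend weakly on a low rank signal. Schmidt and Zdeborová [9] used this to find first order transitions in crowdsourcing with many spammers. The closest general result is that of Chen, Mourrat and Xia [10]. They allow nonproduct priors, but require additive Gaussian noise and assume concentration of the free energy. Theorem 1 needs no Gaussian noise, low rank signal or concentration hypothesis, and the items may be noiseless given the rule.

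The Hamilton–Jacobi approach to inference, including stability from convexity in one variable, is due to Mourrat [11]. The factorization step in Lemma A1 is a form of the pinning argument [12, 13]. The first moment estimate in Appendix C is in the spirit of work on all-or-nothing transitions and planted subgraphs [14–16], and equal area rules are familiar from coding theory [17]. In [14–16] the transition becomes sharp as the planted set becomes sparse, whereas Theorem 3 keeps $\rho$ fixed. Learning from batches has also been studied with adversarial outliers, at the level of minimax rates [18, 19].

Our results concern the Bayes learner with a known outlier law. They do not describe the maximum a posteriori estimate or the EM dynamics studied in [1]. Theorem 3 proves that a jump exists but does not determine its exact size. Mixtures with several unknown components would need a matrix order parameter and are not treated here.

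## Appendix A. Free energy

We prove Theorem 1. All pairs $(n,j)$ have $n+j$ bounded by a fixed multiple of $N$. Constants $C$ may depend on this multiple, on $\rho$ and on the sequence of models.

For convex $\chi\ge0$, Jensen's inequality shows that $\mathbb E\int\chi(L_{n,j})$ is nondecreasing in both indices. A contaminated example can be produced from a clean one by random replacement, so also
$$\mathbb E\int\chi(L_{n,j})\le\mathbb E\int\chi(L_{0,n+j}).\tag{A.1}$$
The same statements hold for $\ell_{n,j}$. In particular, $\mathbb E\Gamma_{n,j}\le C$, and (B) holds uniformly for all $\ell_{n,j}$. Since $\Gamma_{n,j}$ is a submartingale in $j$, (1) gives, for every integer $b\ge1$,
$$\Gamma_{n,j}\le b^{-1}\,\mathbb E[\ln Z_{n,j+b}-\ln Z_{n,j}\mid\mathcal F_{n,j}].\tag{A.2}$$

A uniformly continuous function $\phi$ on $[0,\infty)$ satisfies $|\phi(z)-\phi(z')|\le\delta+C_\delta|z-z'|$ for every $\delta>0$. Hence $L\mapsto\int\phi(L)$ is bounded and uniformly continuous in $L^1(P_0)$ on probability densities.

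Call $(n,j)$ *regular* if $j\ge1$ and $\mathbb E\Gamma_{n,j}-\mathbb E\Gamma_{n,j-1}\le N^{-1/2}$. For each $n$, at most $C\sqrt N$ values of $j$ are not regular.

**Lemma A1.** *If $\phi$ is uniformly continuous then, uniformly over regular pairs,*
$$\mathbb E\Big|\int\phi(L_{n,j})-\mathbb E_\zeta\,\phi(\Lambda_{\Gamma_{n,j}})\Big|\to0 .$$

*Proof.* Put $G_{n,j}=m\int\varphi(\ell_{n,j})\,dp_0$. The chain rule over the $m$ items of $Y_j$, followed by Jensen's inequality, gives the first relation in
$$\mathbb E\Gamma_{n,j-1}\le\mathbb EG_{n,j},\qquad \Gamma_{n,j}-G_{n,j}=\mathrm{KL}\big(L_{n,j}\,\|\,\ell_{n,j}^{\otimes m}\big)\ge0.\tag{A.3}$$
The second holds because each marginal of $L_{n,j}$ is $\ell_{n,j}$. Thus $\mathbb E(\Gamma-G)\le N^{-1/2}$ at regular pairs.

Suppose the lemma fails. The difference in its statement is bounded. Along a subsequence we can therefore choose realizations for which it stays away from zero, while
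$$G\to x<\infty,\qquad \Gamma-G\to0,\qquad m\int(\varphi(\ell)-\delta)_+dp_0\to0\quad\text{for all }\delta>0 .$$
By Pinsker's inequality we may replace $L$ by $\ell^{\otimes m}$.

On $\{|z-1|>\delta\}$, the function $1+|z-1|+\varphi(z)$ is at most a constant times $(\varphi(z)-\delta')_+$, for suitable $\delta'>0$. So there are $\delta_N\to0$ with
$$m\int_{|\ell-1|>\delta_N}\big(1+|\ell-1|+\varphi(\ell)\big)\,dp_0\to0 .$$
Let $t=(\ell-1)\mathbf 1\{|\ell-1|\le\delta_N\}$. Then $m\int t\,dp_0\to0$ and $m\int t^2dp_0\to2x$. With $P_0$-probability tending to one,
$$\sum_{i\le m}\ln\ell(y_i)=\sum_{i\le m}t(y_i)-\tfrac12\big(1+O(\delta_N)\big)\sum_{i\le m}t(y_i)^2 .$$
The first sum on the right tends in law to $\mathcal N(0,2x)$, by Lindeberg's theorem. The second tends to $2x$, since its variance is $O(\delta_N^2)$.

Hence $\ell^{\otimes m}\to\Lambda_x$ in law under $P_0$. These nonnegative variables and their limit have mean one, so they are uniformly integrable. It follows that $\int\phi(\ell^{\otimes m})\to\mathbb E\phi(\Lambda_x)$. Since $\Gamma\to x$, this is a contradiction. ∎

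Let $\Delta$ range over the increments $\ln Z_{n+1,j}-\ln Z_{n,j}$ and $\ln Z_{n,j+1}-\ln Z_{n,j}$. Put
$$\sigma(K)=\limsup_N\ \max_\Delta\ \mathbb E(|\Delta|-K)_+ .$$

**Lemma A2.** *We have $\sigma(K)\to0$ as $K\to\infty$. Moreover, uniformly in $(n,j)$,*
$$\mathbb E\big|\ln Z_{n,j}-\mathbb E[\ln Z_{n,j}\mid\theta]\big|=o(N).$$

*Proof.* Each $\Delta$ is the logarithm of a predictive density, evaluated at a point drawn from that density. So $\mathbb P(\Delta<-t)\le e^{-t}$.

For the upper tail, let $\chi_K(z)=z(\ln z-K)_+$. This function is convex and vanishes at one. By (A.1), $\mathbb E(\Delta-K)_+\le\mathbb E\int\chi_K(L_{0,j'})$, where $(0,j')$ is a regular pair with $j'=O(N)$ exceeding all the $n+j$ considered. Apply Lemma A1 to
$$\phi_K(z)=z\ln z-\chi_K(z)=z\min(\ln z,K).$$
Writing $\Gamma=\Gamma_{0,j'}$, we obtain
$$\mathbb E\int\chi_K(L_{0,j'})=\mathbb E\big(\Gamma+\sqrt{2\Gamma}\,\zeta-K\big)_++o(1).$$
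The variables $\Gamma_{0,j'}$ are uniformly integrable, by (A) and the submartingale property. This proves the first claim.

Given $\theta$, reveal the independent examples one at a time. The $k$th martingale difference of $\ln Z_{n,j}$ is unchanged if we subtract the free energy computed without example $k$. What remains is distributed as one of the $\Delta$. Clip it to $[-K,K]$. The clipped parts contribute at most $K\sqrt{n+j}$ in $L^2$. The remainders contribute at most $2(n+j)(\sigma(K)+o(1))$ in $L^1$. Let $N\to\infty$ and then $K\to\infty$. ∎

**Proof of Theorem 1.** Take $R$ to be an integer, put $J=(R+1)N$, and fix $\varepsilon\in(0,1)$. Below, $C$ does not depend on $\varepsilon$, and $N$ is large given $\varepsilon$.

*Step 1. Side information.* Let $U=U(\theta)$ list the integers
$$\big\lfloor\mathbb E[\ln Z_{n,j}\mid\theta]/(\varepsilon N)\big\rfloor$$
for all multiples $n,j$ of $\lceil\varepsilon N\rceil$ with $n+j\le2J$. There are at most $C\varepsilon^{-2}$ of them, each with mean absolute value at most $C/\varepsilon$. The entropy $H(U)$ is therefore bounded as $N\to\infty$.

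A superscript $U$ marks quantities computed with the prior $\pi(\cdot\mid U)$. Since $Z^U/Z=\mathbb P(U\mid\mathcal F)/\mathbb P(U)$, we have $\mathbb E|\ln Z^U-\ln Z|\le2H(U)$. Define
$$F(n,j)=\mathbb E[\ln Z^U_{n,j}\mid U],\qquad s(n,j)=F(n,j+1)-F(n,j)=\mathbb E[\Gamma^U_{n,j}\mid U].$$
The slope $s$ is nonnegative and nondecreasing in $j$.

By Lemma A2 and $\mathbb E|\Delta|\le C$, each $\ln Z^U_{n,j}$ is within $C\varepsilon N$ in $L^1$ of a function of $U$. Hence, for $n+j\le2J$,
$$\mathbb E|\ln Z^U_{n,j}-F(n,j)|+\mathbb E|\ln Z_{n,j}-F(n,j)|\le C\varepsilon N.\tag{A.4}$$

Also put
$$\kappa_{n,j}=\mathbb E\Gamma^U_{n,j}-\mathbb E\Gamma_{n,j}=\mathbb E\,\mathrm{KL}(L^U_{n,j}\|L_{n,j})=I(U;Y_{j+1}\mid\mathcal F_{n,j}).$$
The chain rule gives $\sum_j\kappa_{n,j}\le H(U)$. Bounding $s(n,j)$ by its average over the next $N$ values of $j$, we get $\mathbb Es(n,j)\le C$.

*Step 2. The difference equation.* Let $b=\lceil\sqrt\varepsilon N\rceil$. Apply (A.2) with the conditioned prior, and then (A.4). This gives
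$$\mathbb E\big(\Gamma^U_{n,j}-s(n,j)\big)_+\le C\sqrt\varepsilon+\mathbb E[s(n,j+b)-s(n,j)].$$
The variable $\Gamma^U_{n,j}-s(n,j)$ has mean zero, and the last term telescopes in $j$. Therefore
$$\sum_{n+j<J}\mathbb E|\Gamma^U_{n,j}-s(n,j)|\le C\sqrt\varepsilon N^2.\tag{A.5}$$

Next, $\Gamma^U-\Gamma=\mathrm{KL}(L^U\|L)+\int(L^U-L)\ln L$. Clip $\ln L$ to $[-K,K]$, and use Pinsker's inequality and $\mathbb E[L^U\mid\mathcal F]=L$. We obtain
$$\mathbb E|\Gamma^U-\Gamma|\le\kappa+K\sqrt{2\kappa}+2\sigma(K)+o(1).$$
So $\mathbb E|\Gamma^U-\Gamma|$ and $\mathbb E\int|L^U-L|$ tend to zero uniformly over pairs with $\kappa_{n,j}\le N^{-1/2}$.

The function $\beta(z)=\rho\varphi(z)-\varphi(1-\rho+\rho z)$ is uniformly continuous, since its derivative is bounded for $z\ge1$. It satisfies $\mathbb E\beta(\Lambda_x)=i(x)$. For any density $L$, the integral $\int\beta(L)$ is the mutual information of a channel with binary input, so it lies in $[0,\ln2]$. By (1),
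$$F(n+1,j)-F(n,j)=\psi(s(n,j))+e(n,j),\tag{A.6}$$
where
$$e(n,j)=i(s(n,j))-\mathbb E\Big[\int\beta(L^U_{n,j})\,\Big|\,U\Big].$$

The function $i$ is 1-Lipschitz. At regular pairs with $\kappa_{n,j}\le N^{-1/2}$, Lemma A1 and the preceding estimates therefore give $\mathbb E|e|\le\mathbb E|\Gamma^U-s|+o(1)$. There are $O(N^{3/2})$ other pairs, and $|e|\le\ln2$ always. With (A.5),
$$\sum_{n+j<J}\mathbb E|e(n,j)|\le C\sqrt\varepsilon N^2.\tag{A.7}$$

*Step 3. Stability.* Fix the value of $U$. Let $F_0$ be the linear interpolation of $F(0,\cdot)$ on $[0,J]$. It is convex, with slopes in $[0,s_+]$, where $s_+=s(0,J-1)$. Put $F_0^*(x)=\max_{0\le k\le J}\{kx-F_0(k)\}$. For $n+j\le J$, define
$$\tilde F(n,j)=\max_{x\ge0}\{jx+n\psi(x)-F_0^*(x)\}=\max_{0\le v\le\rho}\{F_0(j+nv)-n\psi^*(v)\}.\tag{A.8}$$
The second form follows by inserting $\psi(x)=\max_v\{vx-\psi^*(v)\}$ and exchanging the maxima. In particular, $\tilde F(0,j)=F(0,j)$.

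The first maximum is attained at some $x_{n,j}\in[0,s_+]$, because its objective is nonincreasing beyond $s_+$. Comparing maximizers gives
$$x_{n,j}\le\tilde s(n,j):=\tilde F(n,j+1)-\tilde F(n,j)\le x_{n,j+1},$$
$$\psi(x_{n,j})\le\tilde F(n+1,j)-\tilde F(n,j)\le\psi(x_{n+1,j}).$$
Thus $\tilde s$ is nondecreasing in $j$, and $\tilde F$ satisfies (A.6) with an error $\tilde e$ bounded by
$$|\tilde e(n,j)|\le\psi(x_{n+1,j})+\psi(x_{n,j+1})-2\psi(x_{n,j}).$$
These bounds telescope, so $\sum_{n+j<J}|\tilde e|\le2Js_+$.

The difference $u=F-\tilde F$ obeys
$$u(n+1,j)=(1-a_j)\,u(n,j)+a_j\,u(n,j+1)+e(n,j)-\tilde e(n,j),$$
where
$$a_j=\int_0^1\psi'\big(t\,s(n,j)+(1-t)\,\tilde s(n,j)\big)\,dt .$$
The coefficients $a_j$ lie in $[0,1]$ and are nondecreasing in $j$. Take absolute values and sum over $j\le J-n-1$. An interior term $|u(n,j)|$ receives the coefficient $1-a_j+a_{j-1}\le1$, and the two end terms receive at most one. Since $u(0,\cdot)=0$, induction on $n$ and (A.7) give
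$$\mathbb E\sum_{j\le J-n}|u(n,j)|\le C\sqrt\varepsilon N^2 .$$

We also have $\mathbb E|u(n,j+1)-u(n,j)|\le C$. Averaging over $\lceil\varepsilon^{1/4}N\rceil$ consecutive values of $j$ yields
$$\mathbb E|u(n,j)|\le C\varepsilon^{1/4}N\qquad(n+j\le RN).\tag{A.9}$$

*Step 4. Return to the clean sample.* Use (A.4) at the multiples of $b$. Between consecutive multiples, $\ln Z_{0,k}$ moves by at most $Kb$ plus the sum of all the excesses $(|\Delta|-K)_+$, while $F_0$ moves by at most $bs_+$. Hence
$$\mathbb E\max_{k\le J}|\ln Z_{0,k}-F_0(k)|\le C\big((1+K)\sqrt\varepsilon+\sigma(K)+o(1)\big)N.\tag{A.10}$$
Rounding $nv$ down to an integer lowers the maximum in (A.8) by at most $s_+$. Combine (A.4), (A.9) and (A.10). Letting $N\to\infty$, then $\varepsilon\to0$, then $K\to\infty$ proves (3). ∎

## Appendix B. Order parameter and transition criterion

We prove Theorem 2.

**Part (a).** The process $\ln Z_{0,j}-\sum_{k<j}\Gamma_{0,k}$ is a martingale. It is $o(N)$ in $L^1$ by the clipping argument of Lemma A2. With (A′) and dominated convergence, this gives $N^{-1}\ln Z_{0,\lfloor cN\rfloor}\to d(c)$ in $L^1$. The block argument of Step 4 makes the convergence uniform in bounded $c$.

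Theorem 1 and the duality in (A.8) now give, uniformly,
$$\mathbb E\big|N^{-1}\ln Z_{n,j}-f(n/N,j/N)\big|\to0,\tag{B.1}$$
where
$$f(\alpha,c)=\max_{x\ge0}\{cx+\alpha\psi(x)-d^*(x)\}.$$

The function $d^*$ is lower semicontinuous and superlinear. So maximizers exist and are locally bounded, and limits of maximizers are maximizers. As in Step 3, a difference quotient of $f$ in $c$ lies between the maximizers at its endpoints. A difference quotient in $\alpha$ lies between their images under $\psi$. Since $\psi$ is strictly increasing, $f(\alpha)=f(\alpha,0)$ is differentiable exactly when the maximizer is unique.

Suppose it is unique, and call it $g_*$. Given $\delta>0$, choose $c\in(0,\alpha/2)$ so that all maximizers on $[\alpha-2c,\alpha+2c]\times[0,3c]$ are within $\delta$ of $g_*$. Choose a regular pair $(n,j)$ with $cN\le j\le2cN$.

By (B.1) and (A.2) with $b=\lfloor cN\rfloor$, we have $\mathbb E(\Gamma_{n,j}-g_*-\delta)_+\to0$. By convexity of the mean free energy in $j$, we have $\mathbb E\Gamma_{n,j}\ge g_*-\delta-o(1)$. Hence
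$$\mathbb E|\Gamma_{n,j}-g_*|\le3\delta+o(1).$$

By convexity in $n$, both $\mathbb E\Psi_{n,j}$ and $\mathbb E\Psi_{n,0}$ are within $\delta+o(1)$ of $\psi(g_*)$. Their difference equals $\mathbb E\,\mathrm{KL}(M_{n,j}\|M_{n,0})$. Pinsker's inequality gives
$$\rho\,\mathbb E\int|L_{n,j}-L_{n,0}|\le2\sqrt\delta+o(1).$$

Apply Lemma A1 at $(n,j)$ and let $\delta\to0$. For every uniformly continuous $\phi$ we get $\int\phi(L_{n,0})\to\mathbb E\phi(\Lambda_{g_*})$ in $L^1$. The choice $\phi=\phi_K$, together with Lemma A2, gives $\Gamma_{n,0}\to g_*$. The choice $\phi(z)=\min(1-\rho,\rho z)$ gives the error probability. For a training example, use $n-1$ in place of $n$.

**Part (b).** Let $x$ maximize (4), and put $c=\alpha\psi'(x)>0$. For every $x'\ge0$,
$$d^*(x')-d^*(x)\ge\alpha\big(\psi(x')-\psi(x)\big)\ge c\,(x'-x).$$
Thus $x$ is a subgradient of $d$ at $c$.

Suppose $c/\psi'(g(c))$ is strictly increasing. Then $g$ is continuous on $(0,\infty)$, since a jump of $g$ would make this ratio jump down. So $x=g(c)$, and (5) determines $c$ and $x$ uniquely.

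Conversely, suppose the maximizer $x(\alpha)$ is unique for every $\alpha>0$. It is then continuous and nondecreasing. By (2), $c(\alpha)=\alpha\psi'(x(\alpha))$ is an increasing homeomorphism of $(0,\infty)$. So $d$ has a continuous selection of subgradients, which must be $g$. The map $c\mapsto c/\psi'(g(c))$ is the inverse of $c(\alpha)$ and is strictly increasing.

**Part (c).** By (b), there is a transition exactly when
$$\ln\frac{c_2}{c_1}\le\int_{g(c_1)}^{g(c_2)}\frac{\psi''(x)}{\psi'(x)}\,dx\quad\text{for some }0<c_1<c_2.\tag{B.2}$$

Relative to the outlier law, the scalar observation has density $M=1-\rho+\rho\Lambda_x$. We have $\omega=\rho\Lambda_x/M$, and so
$$\omega^2M=\frac{\rho^2}{1-\rho}\,\Lambda_x^2\,(1-\omega).$$
Tilting the Gaussian by $\Lambda_x^2$ turns (2) into
$$\frac{\psi''(x)}{\psi'(x)}=2\,\frac{\mathbb E(1+e^t)^{-3}}{\mathbb E(1+e^t)^{-1}},\qquad t\sim\mathcal N(3x-\eta,\,2x),\qquad \eta=\ln\frac{1-\rho}{\rho}.$$

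This ratio is twice the mean of the decreasing function $(1+e^t)^{-2}$ under the Gaussian law reweighted by $(1+e^t)^{-1}$. These reweighted laws decrease in likelihood ratio order as $\eta$ increases. Hence $\psi''/\psi'$ increases as $\rho$ decreases. It is strictly less than $2$, and it tends to $2$ as $\rho\to0$.

So if (B.2) holds for one $\rho$, it holds for all smaller $\rho$. By monotone convergence, it holds for some $\rho$ exactly when (6) holds. ∎

## Appendix C. Free energy and overlap for examples of fixed length

We prove Theorem 3. Here $C$ depends only on $d_1,r,\lambda,\varepsilon$, and $o(1)$ refers to $N\to\infty$ at fixed $m$. We omit the index $j=0$.

We use McDiarmid's inequality. A function of $T$ independent variables, each of which changes it by at most $2\lambda$, exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2T)}$.

*Step 1. Reduction to a deterministic limit.* Given $\theta$, the rescaled clean and contaminated free energies concentrate around their conditional means. The concentration is uniform in $\theta$ and, by the Lipschitz bounds, in bounded $\tau$.

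Let $f$ belong to the support of a subsequential limit law. A diagonal argument gives sets $\Theta_N$ with $\ln\pi(\Theta_N)=o(N)$ on which the two conditional means converge uniformly to $d_1$ and $f$. Let $Z'$ be the partition function for the prior $\pi(\cdot\mid\Theta_N)$. Then $Z'\le Z/\pi(\Theta_N)$, and $\mathbb E[Z/Z']\le1$ in the conditioned model. So $\ln Z'-\ln Z=o(N)$ in probability there. The same holds for $W$.

We may therefore assume that $f_N\to f$ in probability, with $f$ deterministic. This $f$ is convex, being a limit of mean free energies.

*Step 2. A gap in the overlap.* Let $n=\lfloor\tau N/(\rho m)\rfloor$, and let $\mathcal I$ be the set of informative indices. Its size is $k=(1+o(1))\tau N/m$. Write
$$Z_n=\sum_{A\subset\{1,\dots,n\}}\rho^{|A|}(1-\rho)^{n-|A|}\,W(A),\qquad W(A)=\int\pi(d\theta)\prod_{\mu\in A}L_\theta(X_\mu).$$
The summands are proportional to the posterior probabilities of $\mathcal I=A$.

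Let $Z[j]$ be the part of the sum with $|A\cap\mathcal I|=j$, and put $x=jm/N$. Averaging over the outliers replaces $W(A)$ by $W(A\cap\mathcal I)$. So the conditional mean of $Z[j]$ is at most
$$\rho^j\sum_{A\subset\mathcal I,\ |A|=j}W(A).$$
McDiarmid's inequality and a union bound give, with probability tending to one and simultaneously for all $j$ and all such $A$,
$$\ln W(A)\le Nd_1(x)+\lambda\sqrt{2jm\ln\tbinom kj}+o(N).$$
We also have $\ln W(A)\le\lambda jm$ and $\ln\binom kj\le j\ln(ek/j)$. By Markov's inequality, with probability tending to one and for all $j$,
$$\frac{\ln Z[j]}N\le o(1)+\begin{cases}d_1(x)-rx+Cx\sqrt{(\ln m)/m},&x\ge m^{-3},\\ Cm^{-3},&x<m^{-3}.\end{cases}\tag{C.1}$$

For lower bounds, $\mathbb P(Z_n\le e^{-\sqrt N})\le e^{-\sqrt N}$ gives $f\ge0$. The term $A=\mathcal I$ gives $f(\tau)\ge d_1(\tau)-r\tau-C/m$. By convexity, $\max_{0\le x\le\tau}\{d_1(x)-rx\}=(d_1(\tau)-r\tau)_+$. This proves the approximation in the theorem for large $m$.

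On $(0,\tau_*-\varepsilon]$ we have $d_1(x)/x-r\le-1/C$. For large $m$, the first bound in (C.1) is therefore negative on $[m^{-3},\tau_*-\varepsilon]$. It follows that $f\le Cm^{-3}$ on $[0,\tau_*-\varepsilon]$.

Now draw $\mathcal I'$ from the posterior, independently of $\mathcal I$ given the data, and let $Q=m|\mathcal I\cap\mathcal I'|/N$. The same bounds show that, for every $\tau\le2\tau_*$,
$$\mathbb P\big(m^{-3}\le Q\le\tau_*-\varepsilon\big)\to0.\tag{C.2}$$

*Step 3. The gap excludes differentiability.* Suppose $f$ is differentiable throughout $[\tau_*-2\varepsilon,\tau_*+\varepsilon]$. By Step 2 and convexity, $f'\le Cm^{-3}$ at the left end and $f'\ge1/C$ at the right end. So $f'(\tau)=m^{-3/2}$ at some $\tau$ in this interval.

Whenever $n\rho m/N\to\tau$, convexity gives $\mathbb E\Psi_n\to\rho m^{-1/2}$. The analogue of (A.2) in the index $n$ gives $\mathbb E(\Psi_n-\rho m^{-1/2})_+\to0$. Thus $\Psi_n\to\rho m^{-1/2}$ in $L^1$.

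Define
$$q_n=\int\frac{\rho^2L_n^2}{M_n}=\rho^2+(1-\rho)^2\int\frac{(M_n-1)^2}{M_n}.$$
For large $m$ we have $\frac12\le M_n\le e^{\lambda m}$, and on this range
$$\frac{(z-1)^2}{4z}\le\varphi(z)\le Cm\,\frac{(z-1)^2}{z}.$$
With probability tending to one, therefore,
$$m^{-3/2}/C\le q_n/\rho\le Cm^{-1/2}.\tag{C.3}$$

A given index lies in $\mathcal I\cap\mathcal I'$ with probability $\mathbb Eq_{n-1}$. Hence
$$\mathbb EQ=(\tau/\rho)\,\mathbb Eq_{n-1}+o(1)\ge m^{-3/2}/C-o(1).\tag{C.4}$$

Two given indices both lie in $\mathcal I\cap\mathcal I'$ with probability $\mathbb E\iint\rho^4(L^{(2)})^2/M^{(2)}$. Here $L^{(2)}$ and $M^{(2)}$ are the posterior means of $L_\theta^{\otimes2}$ and $M_\theta^{\otimes2}$ given the other $n-2$ examples. We have
$$\mathbb E\,\mathrm{KL}\big(M^{(2)}\|M_{n-2}^{\otimes2}\big)=\mathbb E\Psi_{n-1}-\mathbb E\Psi_{n-2}\to0$$
and
$$M^{(2)}-M_{n-2}^{\otimes2}=\rho^2\big(L^{(2)}-L_{n-2}^{\otimes2}\big).$$
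All these densities are bounded above and below uniformly in $N$. By Pinsker's inequality, the probability for two indices is thus $\mathbb Eq_{n-2}^2+o(1)$.

Jensen's inequality gives $\mathbb Eq_{n-2}\le\mathbb Eq_{n-1}$. With (C.3) we conclude that
$$\mathbb EQ^2=(\tau/\rho)^2\,\mathbb Eq_{n-2}^2+o(1)\le Cm^{-1/2}\,\mathbb EQ+o(1).$$
On the other hand, (C.2) gives
$$\mathbb EQ\le m^{-3}+\frac{\mathbb EQ^2}{\tau_*-\varepsilon}+o(1).$$
For large $m$ these two bounds imply $\mathbb EQ\le2m^{-3}+o(1)$, which contradicts (C.4). ∎

## Appendix D. Clean learning of teacher networks

We prove Proposition 4. A hat denotes the posterior mean given $j$ clean examples, and $G=G_{0,j}$ is as in (A.3). For $|z|\le1$ we have $\varphi(1\pm z)\le z^2$ and
$$0\le\tfrac12[\varphi(1+z)+\varphi(1-z)]-\tfrac12z^2\le z^4 .$$

**Part (a).** The function $\hat\theta$ is $\lambda$-Lipschitz. Let $\nu(t)$ be the Gaussian measure of $\{|\hat\theta|>t\}$, and take $t=\sqrt\delta$. The random quantity in (B) is at most $\min\{m\nu(t),G\}$. Chebyshev's inequality gives $\nu(t/2)\le8G/(\delta m)$.

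The set $\{|\hat\theta|>t/2\}$ contains the $t/(2\lambda)$-neighbourhood of $\{|\hat\theta|>t\}$. With $\Phi$ the normal distribution function, Gaussian isoperimetry therefore gives
$$\nu(t)\le\Phi\big(\Phi^{-1}(\nu(t/2))-t/(2\lambda)\big).$$
For $h>0$ we have $\Phi(\Phi^{-1}(y)-h)=o(y)$ as $y\to0$. So $m\nu(t)\to0$ uniformly on $\{G\le K\}$. The contribution of $\{G>K\}$ is uniformly small for large $K$, because $G\le\Gamma_{0,j}$ and (A) holds.

**Part (b).** Let $j/N\to c>0$. The number of items is $T=jm$, so $T/D\sim c/m$. Norms are taken in $L^2$ of the sphere.

Let $\mathcal E$ be the span of the inputs. Let $\Pi$ average a function over the orthogonal maps that fix $\mathcal E$ pointwise. The posterior is invariant under these maps. If $h=h_\theta$ satisfies $h_{\theta\circ O}=h_\theta\circ O$, it follows that $\hat h=\widehat{\Pi h}$, and so $\mathbb E\|\hat h\|^2\le\mathbb E\|\Pi h\|^2$.

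The subspace $\mathcal E$ is uniform and independent of $\theta$. By Schur's lemma, $\mathbb E\Pi$ acts on the spherical harmonics of degree $k$ as a scalar, equal to the rank of $\Pi$ on that space divided by its dimension. The invariant polynomials on the sphere are the polynomials in the $T$ coordinates of $\mathcal E$, so the rank is $\binom{T+k-1}k$. The dimension is at least $\binom{D+k-2}k$. The scalar is thus at most
$$\prod_{i=0}^{k-1}\frac{T+i}{D-1+i},$$
which is nonincreasing in $k$. For $k=1,2$ we obtain
$$\mathbb E\|\hat h\|^2\le Cm^{-k}\,\mathbb E\|h\|^2\quad\text{if }h\text{ has no harmonics of degree below }k.\tag{D.1}$$
In particular, $m\,\mathbb E\|\hat\theta-\hat w\cdot\xi\|^2\to0$.

Let $\langle\cdot\rangle$ denote the posterior mean without item $i$. Bayes' rule gives
$$\hat w\cdot\xi_i=\frac{\langle w\cdot\xi_i\rangle+S_i\langle(w\cdot\xi_i)\theta(\xi_i)\rangle}{1+S_i\langle\theta(\xi_i)\rangle}.$$
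Apply (D.1) with $k=1$ to the functions $w\cdot\xi$, $\theta(\xi)$ and $(w\cdot\xi)\theta(\xi)-|w|^2$. Since $\xi_i$ is independent of the other items, we get $\hat w\cdot\xi_i-aS_i\to0$ in probability. The convergence also holds in $L^2$, because $\mathbb E(\hat w\cdot\xi_i)^4\le\mathbb E(w\cdot\xi_i)^4\le3$. Hence $T^{-1}\sum_i(\hat w\cdot\xi_i)^2\to a^2$.

The vector $\hat w$ lies in $\mathcal E$. Since $T/D\to0$, all eigenvalues of the Gram matrix of the inputs are $D(1+o(1))$ with probability tending to one. Thus $m|\hat w|^2\to a^2c$ in probability. With $P_{\mathcal E}$ the projection onto $\mathcal E$,
$$\mathbb E|\hat w|^4\le\mathbb E|P_{\mathcal E}w|^4\le\frac{T(T+2)}{D(D+2)}\le Cm^{-2},$$
so this convergence holds in $L^1$ too.

Finally, $|\hat\theta|\le1$ implies
$$\hat\theta^4\le16(\hat w\cdot\xi)^4+4(\hat\theta-\hat w\cdot\xi)^2 .$$
Therefore $m\,\mathbb E\,\mathbb E_\xi\hat\theta(\xi)^4\to0$. This proves (B), since $(z^2-\delta)_+\le z^4/\delta$. It also gives $G_{0,j}\to a^2c/2$ in $L^1$. By (A.3), $\Gamma_{0,j}\ge G_{0,j}$ and $\mathbb E\Gamma_{0,j}\le\mathbb EG_{0,j+1}$. So $\Gamma_{0,j}$ has the same limit, which is (A′). ∎
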